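\documentclass[reqno,11pt]{amsart}

\usepackage[a4paper,margin=24mm]{geometry}
\usepackage{amssymb}
\usepackage{mathtools}
\usepackage[noadjust]{cite}
\usepackage[shortlabels]{enumitem}

\newcommand{\entropy}{\mathbf H}
\newcommand{\eqd}{\overset{d}{=}}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title[Entropies of CIR and Bessel processes: a short proof]{A short proof of the limit theorems for entropies of Cox--Ingersoll--Ross and squared Bessel processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kucha, Mishura and Ralchenko proved existence and convergence results for six entropies of the noncentral chi-squared distribution, and deduced limit theorems for the one-dimensional distributions of the Cox--Ingersoll--Ross (CIR) and squared Bessel processes. We give a short proof of these results that needs neither inequalities for Bessel functions nor a pointwise upper bound for the density. By the ratio test, the Poisson mixture defining the density converges in $L^\alpha$ whenever its first term belongs to $L^\alpha$. Convexity in $\alpha$ then takes care of the entropies whose integrands contain a logarithm. The argument covers any number $k>0$ of degrees of freedom, provided that each power $\alpha$ of the density occurring in the entropy satisfies $k>2-2/\alpha$. This condition is necessary for existence. For the two processes it replaces the Feller condition, which implies it.
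\end{abstract}

\maketitle

\section{Introduction}

Convergence of probability densities does not in general imply convergence of their entropies. For the Shannon entropy, sufficient conditions can be found in \cite{GH04,PP09,Godavarti26}, and for the R\'enyi and Tsallis entropies in \cite{CSD11}. All of them ask for some uniform control of the densities. The question does not arise when the entropies have closed forms, as they do for the gamma distribution and many other standard families \cite{BMR24,NN11}.

The Cox--Ingersoll--Ross (CIR) process \cite{CIR85} and the squared Bessel process lead to a less explicit family. Their one-dimensional distributions are multiples of a noncentral chi-squared law, whose density contains a modified Bessel function. The second process is the limit of the first when the mean-reversion parameter $b$ vanishes; this transition is studied in \cite{MRK25}.

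Kucha, Mishura and Ralchenko \cite{KMR} considered six entropies of these distributions: those of Shannon, R\'enyi, Tsallis and Sharma--Mittal, and two generalized R\'enyi entropies. For the noncentral chi-squared law with $k>1$ degrees of freedom, they gave conditions for existence and proved convergence as the noncentrality parameter tends to zero \cite[Theorem~3.1]{KMR}. Under the Feller condition, they then found the limits of the entropies of both processes as $t\to\infty$, and of the CIR process as $b\downarrow0$ \cite[Theorems~4.1, 4.2 and~4.4]{KMR}. Their proof, the only one known to us, starts from an inequality of Luke \cite{Luke72} for the Bessel function and derives two-sided bounds for the density $f$. It then constructs integrable majorants, first for $f^\alpha$ and then for $f^\alpha\abs{\log f}$.

The purpose of this note is to show that these estimates can be dispensed with. The noncentral density is a Poisson mixture of central ones. The $L^\alpha$-norms of the central densities are gamma integrals, and the ratio of two consecutive norms tends to $1$, while the Poisson weights decay factorially. Hence the mixture converges in $L^\alpha$ if its first term lies there, and $\int f^\alpha$ is then finite and continuous in the parameters. The integrals of $f^\alpha\log f$ need no further information about $f$. They are derivatives of the convex function $\alpha\mapsto\int f^\alpha$, and convergence of differentiable convex functions forces convergence of their derivatives.

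This gives all four theorems of \cite{KMR}, and the same gamma integral supplies the explicit limits. The proof also applies to $0<k\le1$, and to the two processes without the Feller condition, for every entropy that exists. The existence condition is $k>2-2/\alpha$ for each power $\alpha$ of the density that occurs in the entropy.

The individual tools are classical. The mixture representation \cite[formula~(29.4)]{JKB} is used in \cite{KMR} to obtain pointwise convergence of the densities, and gamma mixtures are commonly summed by the Weierstrass test in the supremum norm; see, e.g., \cite[Appendix~B]{AG26}. The function $\alpha\mapsto\int f^\alpha$ is Golomb's information generating function \cite{Golomb66}; it is used to compute several entropies at once in \cite{NN11}. The fact about convex functions is \cite[Theorem~25.7]{Rockafellar}. The Shannon entropy is also reached through neighboring orders in \cite[Theorem~1]{CSD11}, there by a uniform estimate for bounded densities. Our contribution is to combine these tools so that the noncentral density does not have to be bounded from above.

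Section~\ref{sec:prelim} defines the distributions and expresses the six entropies through one function. Section~\ref{sec:chi} contains the main argument, and Section~\ref{sec:proc} deduces the limit theorems for the two processes. The standard convexity lemma is proved in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Chi-squared distributions}

\begin{definition}[Central distribution]
For $k>0$, we denote by $X_k$ a \emph{chi-squared} random variable with $k$ degrees of freedom. Its density is
\[
f_k(x)=\frac{x^{k/2-1}e^{-x/2}}{2^{k/2}\Gamma(k/2)},\qquad x>0.
\]
\end{definition}

\begin{definition}[Noncentral distribution]
For $k>0$ and $\lambda\ge0$, we denote by $X_{k,\lambda}$ a \emph{noncentral chi-squared} random variable. Its density is
\begin{equation}\label{mixture}
f_{k,\lambda}=\sum_{n=0}^\infty w_n(\lambda)f_{k+2n},
\qquad
w_n(\lambda)=e^{-\lambda/2}\,\frac{(\lambda/2)^n}{n!}.
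\end{equation}
\end{definition}

Thus $f_{k,0}=f_k$. For $\lambda>0$, formula \eqref{mixture} is the usual expression
$\frac12e^{-(x+\lambda)/2}(x/\lambda)^{k/4-1/2}I_{k/2-1}(\sqrt{\lambda x})$
with the defining power series of $I_{k/2-1}$ written out.

For $\alpha>0$, put $p_\alpha=\alpha(k/2-1)+1$. The substitution $u=\alpha x/2$ gives
\begin{equation}\label{gamma}
\int_0^\infty f_k^\alpha(x)\,dx=2^{1-\alpha}G(\alpha),
\qquad
G(\alpha)\coloneqq\frac{\Gamma(p_\alpha)}{\alpha^{p_\alpha}\,\Gamma^\alpha(k/2)},
\end{equation}
if $p_\alpha>0$, and shows that the integral is infinite otherwise. So the integral is finite exactly on
\[
J_k=\left\{\alpha>0:\ k>2-\tfrac2\alpha\right\}.
\]
This is an open interval containing $1$, and it equals $(0,\infty)$ when $k\ge2$.

\subsection{Entropy functionals and their generating function}

Let $X$ have density $f$. Integrals of expressions in $f$ are taken over $\{f>0\}$ with respect to Lebesgue measure.

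\begin{definition}\label{def:entropies}
For $\alpha,\beta>0$, the \emph{Shannon}, \emph{R\'enyi}, two \emph{generalized R\'enyi}, \emph{Tsallis} and \emph{Sharma--Mittal} entropies of $X$ are, respectively,
\begin{align*}
\entropy_S(X)&=-\int f\log f,
&
\entropy_R(X;\alpha)&=\frac1{1-\alpha}\log\int f^\alpha,
\\
\entropy_{GR}(X;\alpha)&=-\frac{\int f^\alpha\log f}{\int f^\alpha},
&
\entropy_{GR}(X;\alpha,\beta)&=\frac1{\beta-\alpha}\log\frac{\int f^\alpha}{\int f^\beta},
\\
\entropy_T(X;\alpha)&=\frac{\int f^\alpha-1}{1-\alpha},
&
\entropy_{SM}(X;\alpha,\beta)&=\frac{\left(\int f^\alpha\right)^{(1-\beta)/(1-\alpha)}-1}{1-\beta}.
\end{align*}
In each formula, parameters that make a denominator vanish are excluded. An entropy \emph{exists} if all integrals in its formula converge absolutely.
\end{definition}

We write $\entropy$ for any one of these functionals with its parameters fixed. The \emph{exponents} of $\entropy$ are the powers of $f$ in its formula. They are $1$ for the Shannon entropy, $\alpha$ and $\beta$ for $\entropy_{GR}(\,\cdot\,;\alpha,\beta)$, and $\alpha$ in the other four cases. Define
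\[
L_X(\alpha)=\log\int f^\alpha\in(-\infty,\infty],
\qquad
\varphi_\beta(y)=\frac{e^{(1-\beta)y}-1}{1-\beta}\quad(\beta\ne1).
\]
For $c>0$, the variable $cX$ has density $c^{-1}f(x/c)$, and therefore
\begin{equation}\label{scaling}
L_{cX}(\alpha)=L_X(\alpha)+(1-\alpha)\log c.
\end{equation}

\begin{lemma}[Entropies in terms of $L_X$]\label{l:repr}
Suppose that $L_X$ is finite on an open interval $J\subset(0,\infty)$. Then every entropy of $X$ with exponents in $J$ exists and is given by the corresponding formula below:
\begin{equation}\label{slopes}
\begin{aligned}
\entropy_S(X)&=-L_X'(1),
&\qquad
\entropy_R(X;\alpha)&=\frac{L_X(\alpha)}{1-\alpha},
\\
\entropy_{GR}(X;\alpha)&=-L_X'(\alpha),
&
\entropy_{GR}(X;\alpha,\beta)&=\frac{L_X(\alpha)-L_X(\beta)}{\beta-\alpha},
\end{aligned}
\end{equation}
\begin{equation}\label{phi}
\entropy_T(X;\alpha)=\varphi_\alpha\bigl(\entropy_R(X;\alpha)\bigr),
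\qquad
\entropy_{SM}(X;\alpha,\beta)=\varphi_\beta\bigl(\entropy_R(X;\alpha)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
The two cases involving $L_X'$ are differentiation under the integral sign, which is justified in Lemma~\ref{l:convex}\,$(i)$. The other four restate Definition~\ref{def:entropies}.
\end{proof}

\section{Existence and continuity of the entropies of the noncentral chi-squared distribution}\label{sec:chi}

The next theorem contains \cite[Theorem~3.1 and Remark~3.3]{KMR}, where $k>1$. We include a scale factor in the statement, since it is needed for the processes.

\begin{theorem}\label{thm:chi}
Let $k>0$, $c>0$ and $\lambda\ge0$. The entropy $\entropy(cX_{k,\lambda})$ exists if and only if its exponents belong to $J_k$. That is:
\begin{enumerate}
\item the Shannon entropy always exists;
\item the R\'enyi, one-parameter generalized R\'enyi, Tsallis and Sharma--Mittal entropies exist if and only if $k>2-\frac2\alpha$;
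\item the two-parameter generalized R\'enyi entropy exists if and only if $k>2-\frac2{\alpha\vee\beta}$.
\end{enumerate}
Under this condition, the function $(c,\lambda)\mapsto\entropy(cX_{k,\lambda})$ is continuous on $(0,\infty)\times[0,\infty)$. In particular,
\[
\lim_{\lambda\downarrow0}\entropy(X_{k,\lambda})=\entropy(X_k).
\]
\end{theorem}

\begin{proof}
The first term of \eqref{mixture} is $e^{-\lambda/2}f_k$, so $\int f_{k,\lambda}^\alpha=\infty$ for $\alpha\notin J_k$. Together with \eqref{scaling}, this proves that the condition is necessary.

Now fix $\alpha\in J_k$, and put $q=\alpha\wedge1$ and $\norm g=\bigl(\int_0^\infty\abs{g}^\alpha\bigr)^{q/\alpha}$. Then
\begin{equation}\label{triangle}
\Bigl\lVert\sum_n t_ng_n\Bigr\rVert\le\sum_n\abs{t_n}^q\norm{g_n}
\end{equation}
for any pointwise convergent series with real coefficients $t_n$. For $\alpha\ge1$ this is Minkowski's inequality, and for $\alpha<1$ it follows from the subadditivity of $u\mapsto u^\alpha$. Formula \eqref{gamma}, with $k+2n$ and $k+2n+2$ in place of $k$, gives
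\[
\frac{\int f_{k+2n+2}^\alpha}{\int f_{k+2n}^\alpha}
=\frac{\Gamma(p_\alpha+\alpha n+\alpha)}{\Gamma(p_\alpha+\alpha n)\,(\alpha k/2+\alpha n)^\alpha}
\to1,\qquad n\to\infty,
\]
because $\Gamma(y+\alpha)/\Gamma(y)\sim y^\alpha$ as $y\to\infty$ by Stirling's formula. By the ratio test,
\begin{equation}\label{summable}
\sum_{n=0}^\infty\left(\frac{\Lambda^n}{n!}\right)^q\norm{f_{k+2n}}<\infty
\qquad\text{for every }\Lambda>0.
\end{equation}
On $[0,\Lambda]$ we have $0\le w_n\le\Lambda^n/n!$. Hence, for $\lambda,\mu\in[0,\Lambda]$, inequality \eqref{triangle} shows that $\norm{f_{k,\lambda}}<\infty$ and
\[
\bigl\lvert\norm{f_{k,\mu}}-\norm{f_{k,\lambda}}\bigr\rvert
\le\norm{f_{k,\mu}-f_{k,\lambda}}
\le\sum_{n=0}^\infty\abs{w_n(\mu)-w_n(\lambda)}^q\norm{f_{k+2n}}.
\]
The last series converges uniformly by \eqref{summable}, so it tends to $0$ as $\mu\to\lambda$.

Since $\Lambda$ is arbitrary, $\int f_{k,\lambda}^\alpha$ is a finite, positive and continuous function of $\lambda\ge0$. By \eqref{scaling}, $L_{cX_{k,\lambda}}(\alpha)$ is finite and continuous in $(c,\lambda)$ for each $\alpha\in J_k$. By convexity in $\alpha$ (Lemma~\ref{l:convex}\,$(ii)$), the same is true of $L'_{cX_{k,\lambda}}(\alpha)$. Lemma~\ref{l:repr} now gives the existence and continuity of every entropy with exponents in $J_k$.
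\end{proof}

\begin{remark}
The assumption $k>1$ enters \cite{KMR} through Luke's inequality, which concerns Bessel functions of order greater than $-\frac12$. No such threshold appears in the proof above.
\end{remark}

\section{Limit theorems for the entropies of the CIR and squared Bessel processes}\label{sec:proc}

Throughout this section $a,b,\sigma,r_0,Y_0>0$, and $W$ is a Wiener process. The \emph{CIR process} $r$ and the \emph{squared Bessel process} $Y$ are the unique nonnegative strong solutions of
\[
dr_t=(a-br_t)\,dt+\sigma\sqrt{r_t}\,dW_t,
\qquad
dY_t=a\,dt+\sigma\sqrt{Y_t}\,dW_t.
\]
Put $k=4a/\sigma^2$. As in \cite{KMR}, we start from their classical one-dimensional distributions: for $t>0$,
\begin{align}
r_t&\eqd c(t)X_{k,\lambda(t)},
& c(t)&=\frac{\sigma^2}{4b}\left(1-e^{-bt}\right),
& \lambda(t)&=\frac{r_0e^{-bt}}{c(t)},
\label{law-cir}\\
Y_t&\eqd c_0(t)X_{k,\lambda_0(t)},
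& c_0(t)&=\frac{\sigma^2t}{4},
& \lambda_0(t)&=\frac{Y_0}{c_0(t)}.
\label{law-bes}
\end{align}
Both formulas hold for all $k>0$. Formula \eqref{law-bes} is \cite[Chapter~XI, Corollary~1.4]{RY}, applied to the standard squared Bessel process $4Y/\sigma^2$ of dimension $k$. Formula \eqref{law-cir} follows from it by the time change $r_t\eqd e^{-bt}Y_{(e^{bt}-1)/b}$ with $Y_0=r_0$; see \cite{GJY03}.

We call $\entropy$ \emph{admissible} if its exponents belong to $J_{4a/\sigma^2}$. By Theorem~\ref{thm:chi}, these are exactly the entropies of $r_t$ and $Y_t$ that exist. The Feller condition $2a\ge\sigma^2$, assumed in \cite{KMR}, means that $k\ge2$. Under it, all six entropies are admissible for all values of their parameters.

\subsection{Entropies of the CIR process as $t\to\infty$}

Let $r_\infty$ have the gamma distribution with shape $s=2a/\sigma^2=k/2$ and scale $\theta=\sigma^2/(2b)$. Recall that $p_\alpha=\alpha(s-1)+1$ and $G(\alpha)=\Gamma(p_\alpha)/(\alpha^{p_\alpha}\Gamma^\alpha(s))$, and write $\psi=\Gamma'/\Gamma$.

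\begin{theorem}[{cf.\ \cite[Theorem~4.1]{KMR}}]
For every admissible entropy, $\entropy(r_t)\to\entropy(r_\infty)$ as $t\to\infty$. The limits are
\begin{align*}
\entropy_S(r_\infty)&=\log\theta+\log\Gamma(s)+s-(s-1)\psi(s),
\\
\entropy_R(r_\infty;\alpha)&=\log\theta+\frac{\log G(\alpha)}{1-\alpha},
\\
\entropy_{GR}(r_\infty;\alpha,\beta)&=\log\theta+\frac1{\beta-\alpha}\log\frac{G(\alpha)}{G(\beta)},
\\
\entropy_{GR}(r_\infty;\alpha)&=\log\theta+\log\Gamma(s)+(s-1)\bigl(\log\alpha-\psi(p_\alpha)\bigr)+s-1+\frac1\alpha,
\\
\entropy_T(r_\infty;\alpha)&=\frac{\theta^{1-\alpha}G(\alpha)-1}{1-\alpha},
\\
\entropy_{SM}(r_\infty;\alpha,\beta)&=\frac{\theta^{1-\beta}G(\alpha)^{(1-\beta)/(1-\alpha)}-1}{1-\beta}.
\end{align*}
\end{theorem}

\begin{proof}
In \eqref{law-cir} we have $(c(t),\lambda(t))\to(\theta/2,0)$, and $\frac\theta2X_k\eqd r_\infty$. So the convergence follows from Theorem~\ref{thm:chi}. By \eqref{gamma} and \eqref{scaling}, for $\alpha\in J_k$,
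\begin{align*}
L_{r_\infty}(\alpha)&=(1-\alpha)\log\theta+\log G(\alpha),
\\
L'_{r_\infty}(\alpha)&=-\log\theta+(s-1)\bigl(\psi(p_\alpha)-\log\alpha\bigr)-\frac{p_\alpha}{\alpha}-\log\Gamma(s).
\end{align*}
Inserting these expressions into Lemma~\ref{l:repr} gives the six values.
\end{proof}

\subsection{Entropies of the squared Bessel process as $t\to\infty$}

\begin{theorem}[{cf.\ \cite[Theorem~4.2]{KMR}}]
The Shannon entropy of $Y_t$ and its admissible R\'enyi and generalized R\'enyi entropies tend to $+\infty$ as $t\to\infty$. The admissible Tsallis and Sharma--Mittal entropies satisfy
\[
\lim_{t\to\infty}\entropy_T(Y_t;\alpha)=
\begin{cases}
+\infty,&\alpha<1,\\
\frac1{\alpha-1},&\alpha>1,
\end{cases}
\qquad
\lim_{t\to\infty}\entropy_{SM}(Y_t;\alpha,\beta)=
\begin{cases}
+\infty,&\beta<1,\\
\frac1{\beta-1},&\beta>1.
\end{cases}
\]
\end{theorem}

\begin{proof}
Let $\entropy$ be an admissible entropy from \eqref{slopes}. By \eqref{law-bes} and \eqref{scaling},
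\[
\entropy(Y_t)=\log\frac{\sigma^2t}{4}+\entropy(X_{k,\lambda_0(t)}).
\]
Since $\lambda_0(t)\to0$, the last term has the finite limit $\entropy(X_k)$ by Theorem~\ref{thm:chi}. Hence $\entropy(Y_t)\to+\infty$. The remaining limits follow from \eqref{phi}, because as $y\to+\infty$ the function $\varphi_\beta(y)$ tends to $+\infty$ for $\beta<1$ and to $\frac1{\beta-1}$ for $\beta>1$.
\end{proof}

\begin{remark}
The two finite limits are described as anomalous in \cite[Remark~4.3]{KMR}. By \eqref{phi}, they are the image of the diverging R\'enyi entropy under an increasing function that is bounded above.
\end{remark}

\subsection{Entropies of the CIR process as $b\downarrow0$}

\begin{theorem}[{cf.\ \cite[Theorem~4.4]{KMR}}]
Let $r$ and $Y$ have the same fixed parameters $a$ and $\sigma$ and the same initial value $r_0=Y_0$. Then, for every $t>0$ and every admissible entropy, $\entropy(r_t)\to\entropy(Y_t)$ as $b\downarrow0$.
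\end{theorem}

\begin{proof}
In \eqref{law-cir} and \eqref{law-bes} we have $(c(t),\lambda(t))\to(c_0(t),\lambda_0(t))$ as $b\downarrow0$, and $c_0(t)>0$. Apply Theorem~\ref{thm:chi}.
\end{proof}

\appendix
\section{An auxiliary result}

Since $L_X(\alpha)=\log\mathbf E\,e^{(\alpha-1)\log f(X)}$, the following lemma is a standard property of cumulant generating functions. It holds for arbitrary densities, and we include the proof for completeness.

\begin{lemma}\label{l:convex}
Let $X$ have density $f$, and let $L_X$ be finite on an open interval $J\subset(0,\infty)$.
\begin{enumerate}[label=$(\roman*)$]
\item The function $L_X$ is convex and differentiable on $J$. For $\alpha\in J$, the function $f^\alpha\log f$ is integrable and $L_X'(\alpha)=\int f^\alpha\log f\big/\int f^\alpha$.
\item Let $\xi_1,\xi_2,\dots$ be random variables with densities such that the functions $L_{\xi_j}$ are finite on $J$ and converge to $L_X$ pointwise on $J$. Then $L_{\xi_j}'\to L_X'$ pointwise on $J$.
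\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\alpha\in J$ and $\varepsilon>0$ with $\alpha\pm\varepsilon\in J$.

$(i)$ Convexity is H\"older's inequality. For $0<\abs h\le\varepsilon$ and real $y$, the exponential series gives $\abs{e^{hy}-1}/\abs h\le e^{\varepsilon\abs y}/\varepsilon$. Taking $y=\log f$, we see that $\abs{f^{\alpha+h}-f^\alpha}/\abs h$ is at most the integrable function $(f^{\alpha-\varepsilon}+f^{\alpha+\varepsilon})/\varepsilon$. The claim follows by dominated convergence as $h\to0$.

$(ii)$ By $(i)$, each $L_{\xi_j}$ is convex and differentiable on $J$. So for $0<h\le\varepsilon$,
\[
\frac{L_{\xi_j}(\alpha)-L_{\xi_j}(\alpha-h)}{h}
\le L_{\xi_j}'(\alpha)\le
\frac{L_{\xi_j}(\alpha+h)-L_{\xi_j}(\alpha)}{h}.
\]
If we let first $j\to\infty$ and then $h\downarrow0$, both bounds tend to $L_X'(\alpha)$.
\end{proof}

\end{document}
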